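# Adaptive Experimentation Can Hide the Model Error It Measures: Information Capacity and a Sharp Logistic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling policy can miss a model error by avoiding the settings where the model fails. We study a second possibility. Every member of the working model fits badly on the visited settings, yet no valid test has power above its level, even with knowledge of the policy and the truth.

Consider a model with finitely many outcomes, probabilities bounded below and no isolated settings. Let $C_T$ be its largest attainable expected information gain in $T$ steps. The largest expected misfit that can be hidden is at most $C_T$ and, up to an additive constant, at least of order $C_T/\log(e+T/C_T)$. The logarithm disappears when $C_T$ has logarithmic, power-law or linear growth. In noisy threshold search, greedy information maximization itself hides misfit linear in $T$.

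For logistic regression on a $k$-dimensional Chebyshev system with a compact parameter set, the sharp threshold is $(k/2)\log T$. Every continuous true logit that crosses an interior member $k$ times can be hidden forever at this rate. A tilted e-process whose countable library contains the truth detects any larger multiple of $\log T$ under every policy. Between one and four times the threshold, there are policies under which, with high probability, the tilted process grows at the optimal rate while universal inference tends to zero for every numerator. Outside the search example, the hiding policies are worst-case constructions.

## 1 Introduction

An experimenter who chooses measurements adaptively also chooses the data on which its model will be checked. Choudhary (2026) proves an own-design ceiling: every valid adequacy test has little power when some working-model member nearly agrees with the truth on the selected settings. That paper identifies blindness with such agreement, treats the detector's predictive numerator as the other source of loss, and leaves a gap between its necessary and sufficient budgets. The question behind this gap is whether an error that has been measured can always be detected.

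An example shows that it cannot. An unknown threshold $\theta$ is uniform on $[0,1]$. A measurement at $a$ reports whether $a\ge\theta$, and the working model says that the report is wrong with probability $0.1$. Greedy expected information gain (EIG) measures at the posterior median, where both reports are predicted to be equally likely.

Suppose the instrument is disconnected and returns fair coin flips. Every model member is then wrong by $\log(5/3)$ nats at every setting, and the ceiling at level $0.05$ equals one from the sixth measurement. Nevertheless, the data have exactly the model's prior predictive law. No valid test has power above $0.05$ at any horizon. Running the same list of settings again, as a fixed design, exposes the error with probability tending to one.

We determine the size of this effect.

**Contributions.**

1. **A capacity law (Theorem 2).** For finite-outcome models with a probability floor and no isolated settings, the misfit that can be hidden matches the information that can be gained, up to a logarithmic factor and an additive constant. Under standard growth conditions the two have the same order. For convex models, fixed designs hide only a bounded amount.
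2. **Blindness of optimal search (Theorem 4).** In symmetric binary search with bisecting queries, every EIG-optimal policy hides a misfit linear in $T$.
3. **A sharp threshold and a matching detector (Theorems 5 and 6).** For the logistic models of Section 5, the threshold is $(k/2)\log T$. A detector that needs no knowledge of the policy attains it when the truth is in its library. Universal inference can need four times as much misfit to diverge, even with the truth as numerator.

**Scope.** The lower bound in Theorem 2 tailors the truth to the policy and horizon. Theorem 6 fixes a continuous truth and tailors the policy. Only Theorem 4 concerns greedy EIG itself. We do not remove the logarithm in Theorem 2 for arbitrary growth of $C_T$.

## 2 Related work

Design for detecting inadequacy goes back to Box and Draper (1959) and Atkinson (1972). Ma et al. (2026) and Choudhary (2026) study adaptive versions, in which blind spots come from insufficient separation on the selected settings. Our lower bounds hold while that separation diverges.

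The closest construction comes from adaptive linear regression. Lattimore (2023) and Khamaru et al. (2021) prove lower bounds of order $d\log T$ on the normalized squared error for one coefficient. The latter use a freely adjustable covariate to cancel a ridge prediction, which makes a point hypothesis hard to distinguish from a Gaussian mixture. Our constructions share this idea of matching a prediction. We obtain exact equality of laws, a two-sided result for general models, and a sharp constant for fixed continuous truths with a single covariate. Chen et al. (2026) give related lower bounds for self-normalized martingales and online regret.

That a composite null cannot be tested against its own mixtures is classical (Kraft, 1955). Channel resolvability relates the imitation of a law by a mixture to mutual information (Han and Verdú, 1993). Lemma 1 is the identity of Topsøe (1967). The optimality of probabilistic bisection and the independence of its outputs are also known (Horstein, 1963; Shayevitz and Feder, 2011; Jedynak et al., 2012), and Theorem 4 draws their consequence for model checking. The identity concerns only a parameter drawn from the prior. Theorems 2 and 6 must keep a stationary truth far from *every* member on the realized design.

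Universal inference is due to Wasserman et al. (2020). Our detector combines an infimum of test martingales (Ramdas et al., 2020) with the tilting of Chernoff (1952). Similar tilts give power-utility-optimal e-values (Larsson et al., 2025). The term $(k/2)\log T$ is the familiar Bayesian coding cost (Clarke and Barron, 1990; Kakade and Ng, 2004). The recursive least-squares calculation in Appendix B follows Lai and Wei (1982) and Wei (1987).

## 3 Hidden misfit under adaptive design

At step $t$, a policy $\pi$ chooses $a_t\in\mathcal A$ from the history $H_{t-1}$ and independent randomness. It observes $y_t$ in a finite set $\mathcal Y$, drawn from a stationary truth $P(\cdot\mid a_t)$. The working model is $\{p_\theta:\theta\in\Theta\}$. Throughout, all model and true outcome probabilities are at least some $\varepsilon>0$, and infima over $\Theta$ are assumed measurable. For such distributions,

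$$
\tfrac12\|p-q\|_1^2\le \mathrm{KL}(p\|q)\le\varepsilon^{-1}\|p-q\|_1^2. \tag{1}
$$

Write $P^\pi$ and $Q_\theta^\pi$ for the laws of the history, and $L_{P,t}$ and $L_{\theta,t}$ for the products of outcome probabilities. For a prior $w$, let $Q_w^\pi$ and $L_{w,t}$ be the corresponding mixtures.

A test is a function $\psi(H_T)\in[0,1]$. It has level $\alpha$ if its mean is at most $\alpha$ under every $Q_\theta^\pi$. It may be built with knowledge of $\pi$ and $P$. We say that $\pi$ **hides** $P$ through $T$ if, for every $\alpha$, every level-$\alpha$ test has power at most $\alpha$.

The **realized misfit** is

$$
M_T=\inf_{\theta\in\Theta}\sum_{t\le T}\mathrm{KL}\big(p_\theta(\cdot\mid a_t)\,\|\,P(\cdot\mid a_t)\big).
$$

The own-design ceiling uses $TD(\nu_T)=\inf_\theta \mathbb E_P\sum_t\mathrm{KL}(P(\cdot\mid a_t)\|p_\theta(\cdot\mid a_t))$. By (1), this is at least $(\varepsilon/2)\mathbb E_PM_T$. A large expected misfit therefore makes that ceiling vacuous.

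Let $I_T(w,\pi)$ be the mutual information between $\theta\sim w$ and $H_T$, which is the total EIG. Define

$$
C_T=\sup_{w,\pi}I_T(w,\pi),\qquad
\mathrm{Hid}_T=\sup\{\mathbb E_PM_T:\ \pi\text{ hides }P\text{ through }T\}.
$$

The capacity $C_T$ is the value of the Bayesian design problem under the most favorable prior. Its definition involves no model error.

**Lemma 1 (Compensation identity).** *For every prior, policy and truth,*

$$
\mathbb E\sum_{t\le T}\mathrm{KL}\big(p_\theta(\cdot\mid a_t)\|P(\cdot\mid a_t)\big)
=I_T(w,\pi)+\mathrm{KL}(Q_w^\pi\|P^\pi), \tag{2}
$$

*where $\theta\sim w$ and $H_T\sim Q^\pi_\theta$. If $P(\cdot\mid a_t)$ always equals the posterior predictive at $a_t$, then $P^\pi=Q_w^\pi$ and $\pi$ hides $P$.*

*Proof.* Take expectations in $\log(L_\theta/L_P)=\log(L_\theta/L_w)+\log(L_w/L_P)$. Under the matching condition, $L_P=L_w$ on every history. The power of a test is then the prior average of its null rejection probabilities. ∎

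The model has **no isolated settings** if, for each $a$ and $\delta>0$, infinitely many $a'$ satisfy

$$
\sup_\theta\|p_\theta(\cdot\mid a')-p_\theta(\cdot\mid a)\|_1\le\delta.
$$

Equicontinuous models on an interval have this property. So does any model that ignores a covariate with infinitely many values.

**Theorem 2 (Capacity law).**

*(a) For every model, $\mathrm{Hid}_T\le C_T$. Moreover, for every policy, truth and $\alpha,\beta\in(0,1)$, some level-$\alpha$ test satisfies*

$$
P^\pi\left(\text{no rejection and }M_T\ge\frac{C_T+\log(1/(\varepsilon\beta))}{\alpha}\right)\le\beta.
$$

*(b) If there are no isolated settings and $C_T>0$, then*

$$
\mathrm{Hid}_T\ge\frac{c\,C_T}{\log(e+T/C_T)}-1,
$$

*where $c>0$ depends only on $\varepsilon$.*

*(c) If there are no isolated settings and some fixed integer $n\ge2$ satisfies $C_{nL}\le nC_L/2$ for all large $L$, then for all large $T$,*

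$$
\frac{\varepsilon}{16n}\,C_T\le\mathrm{Hid}_T\le C_T.
$$

Without isolated settings, therefore, $\mathrm{Hid}_T\asymp C_T$ whenever $C_T\asymp T$, or $C_T\asymp T^\gamma(\log T)^b$ with $0\le\gamma<1$. Also, $\mathrm{Hid}_T=o(T)$ if and only if $C_T=o(T)$.

The lower bounds run an informative design and then revisit nearly identical settings. The truth is defined to agree with the posterior predictive at each visit. Learning changes that predictive between visits, whereas each model member stays nearly the same. Hence no member fits both visits. Appendix A gives the proof.

**Fixed designs behave differently.** The following facts, proved in Appendix C, isolate the role of adaptivity. Part (a) is a case of the convex testing result of Goldenshluger et al. (2015).

**Proposition 3 (Fixed designs).** *Let $a_1,\dots,a_T$ be fixed in advance.*

*(a) If the set of kernels $\{p_\theta\}$ is convex, some test has both error probabilities at most $e^{-\varepsilon M_T/8}$.*

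*(b) In a $k$-parameter logistic model, some level-$\alpha$ test has power at least $1-\beta$ whenever*

$$
\varepsilon M_T\ge\log(1/\alpha)+\frac{k+1}{2\varepsilon\beta}.
$$

For example, take all 1-Lipschitz response curves from $[0,1]$ to $[1/4,3/4]$. A uniform $\delta$-cover gives $C_T=O(1/\delta+T\delta^2)$. Conversely, place order $T^{1/3}$ independent bumps of height order $T^{-1/3}$, and measure each peak order $T^{2/3}$ times. Together these give $C_T\asymp T^{1/3}$. Adaptive designs can thus hide misfit of order $T^{1/3}$ in this convex model, while fixed designs hide at most a constant.

**Optimal search is blind.** Call a binary model *symmetric* if $p_\theta(1\mid a)\in\{\eta,1-\eta\}$ for a fixed $\eta\in(0,1/2)$. Write $\mathrm{kl}$ for binary relative entropy and put $c_\eta=\mathrm{kl}(\eta\|1/2)$.

A prior is *bisectable* if each of its posteriors has predictive probability $1/2$ at some setting. This holds for thresholds on an interval with a nonatomic prior. By continuity, it also holds for halfspace queries with a prior density on a sphere in $\mathbb R^d$, $d\ge2$.

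**Theorem 4 (Information-optimal search).** *In a symmetric model, let the truth be a fair coin at every setting. Then $M_T=c_\eta T$ on every history. If a policy admits a level-$\alpha$ test with power $1-\beta>\alpha$, then for every prior,*

$$
I_T(w,\pi)\le c_\eta T-\mathrm{kl}(\alpha\|1-\beta).
$$

*For a bisectable prior, every policy maximizing $I_T(w,\cdot)$ hides the truth through $T$. Greedy EIG is such a policy for every $T$.*

*Proof.* Every summand in (2) equals $c_\eta$, so

$$
I_T(w,\pi)+\mathrm{KL}(Q_w^\pi\|P^\pi)=c_\eta T.
$$

Data processing onto the test decision gives the inequality. The one-step EIG is the entropy of the predictive minus the entropy of $\mathrm{Ber}(\eta)$. Its maximum is $c_\eta$, attained at a bisecting setting. Greedy EIG therefore attains $I_T=c_\eta T$, and every maximizer has $Q_w^\pi=P^\pi$. ∎

This proves the blindness claim in the introduction. For the replay claim, thresholds have at most $T+1$ response patterns on $T$ fixed settings. The level-$\alpha$ test that rejects when $L_P\ge\max_\theta L_\theta/\alpha$ therefore misses with probability at most

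$$
(T+1)\,\alpha^{-1/2}\Big(\sqrt{\eta/2}+\sqrt{(1-\eta)/2}\Big)^T\longrightarrow0,
$$

by Markov's inequality for $\sqrt{L_\theta/L_P}$ and a union bound.

## 4 A tilted detector

The test in Theorem 2(a) depends on the policy. We now give an explicit sequential test that does not.

An *e-process* is a nonnegative adapted process whose mean is at most one at every bounded stopping time under every null parameter. Rejecting when it reaches $1/\alpha$ has level $\alpha$. Universal inference uses $Q_t/\sup_\theta L_{\theta,t}$, where the numerator $Q_t$ is a product of predictable outcome probabilities. It confronts every null member with the same numerator. We instead move the numerator toward the member being tested.

Let $\mathcal M_1$ be a countable library of alternatives. For $h\in\mathcal M_1$ and rational $s\in(0,1)$, define

$$
r_\theta^{h,s}(y\mid a)=\frac{p_h(y\mid a)^s\,p_\theta(y\mid a)^{1-s}}{\sum_{y'}p_h(y'\mid a)^s\,p_\theta(y'\mid a)^{1-s}},
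\qquad
R_{\theta,t}^{h,s}=\prod_{j\le t}r_\theta^{h,s}(y_j\mid a_j).
$$

For fixed nonnegative weights $\omega(h,s)$ summing to one, set

$$
\widetilde E_t=\inf_{\theta\in\Theta}\sum_{h,s}\omega(h,s)\frac{R^{h,s}_{\theta,t}}{L_{\theta,t}}. \tag{3}
$$

Let $M_t^{(\lambda)}$ be the realized misfit with KL replaced by the Rényi divergence $D_\lambda(p\|q)=(\lambda-1)^{-1}\log\sum_yp^\lambda q^{1-\lambda}$. As usual, $D_1=\mathrm{KL}$.

**Theorem 5 (Evidence from excess misfit).** *The process (3) is an e-process under every policy. Suppose $P\in\mathcal M_1$ and $\omega(P,s)>0$. Suppose also that some product $G_t$ of predictable outcome probabilities satisfies $\sup_\theta R^{P,s}_{\theta,t}\le e^{\Gamma_t}G_t$ on every history. Then under every policy, with probability at least $1-\beta$, simultaneously for all $t$,*

$$
\log\widetilde E_t\ge\frac{s}{1-s}\left\{M_t^{(1-s)}-\Gamma_t-\log\frac1\beta\right\}+\log\omega(P,s). \tag{4}
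$$

*Proof.* Under $\theta$, the sum in (3) at that parameter is a nonnegative mean-one martingale dominating $\widetilde E_t$. This proves validity.

For $r=r_\theta^{P,s}$, substitution gives, at every setting and outcome,

$$
(1-s)\log\frac r{p_\theta}+s\log\frac rP=sD_{1-s}(p_\theta\|P).
$$

Summing along the history yields, for every $\theta$,

$$
\log\frac{R^{P,s}_{\theta,t}}{L_{\theta,t}}
\ge\frac s{1-s}\left\{M_t^{(1-s)}-\Gamma_t-\log\frac{G_t}{L_{P,t}}\right\}.
$$

Under $P$, the ratio $G_t/L_{P,t}$ is a nonnegative mean-one martingale. By Ville's inequality it stays below $1/\beta$ with probability at least $1-\beta$. Retain the $(P,s)$ term in (3). ∎

For finite $\Theta$, a uniform mixture gives $\Gamma_t=\log|\Theta|$. With $s=1/2$ and uniform weights on a finite library, (4) becomes

$$
\log\widetilde E_t\ge M_t^{(1/2)}-\log(|\Theta|/\beta)-\log|\mathcal M_1|.
$$

The corresponding bound of Choudhary (2026) subtracts $2\log(|\Theta|/\beta)$. Smaller values of $s$ give the sharp threshold below.

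## 5 A sharp threshold for logistic regression

Let $\mathcal A$ be a compact interval and $\Theta\subset\mathbb R^k$ a compact set. With $\sigma$ the logistic function, let

$$
p_\theta(1\mid a)=\sigma(\phi(a)^\top\theta),\qquad P(1\mid a)=\sigma(f(a)),
$$

where $\phi$ and $f$ are continuous. We make two assumptions.

- **Chebyshev system.** The values of $\phi$ at any $k$ distinct settings are linearly independent. Polynomial features are an example.
- **Crossing.** For some interior point $\theta_0$ of $\Theta$, the residual $f-\phi^\top\theta_0$ has nonzero, alternating signs at $k+1$ increasing settings.

By the alternation theorem (Cheney, 1966), the error of the best uniform approximation from a Chebyshev system attains its maximum modulus with alternating signs at $k+1$ points. So *every* continuous $f$ outside the span satisfies the crossing assumption, provided that the coefficient vector of its best approximation lies in the interior of $\Theta$. One example is $f(a)=a^2$ on $[-1,1]$, with $\phi(a)=(1,a)$ and $\Theta=[-3,3]^2$.

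Put $\Lambda_T=(k/2)\log T$. Statements about $\widetilde E$ assume that $P\in\mathcal M_1$ and $\omega(P,s)>0$ for every rational $s\in(0,1)$.

**Theorem 6 (Logistic detection threshold).** *Under these assumptions, the following hold.*

*(a) Under every policy, $\sup_T\widetilde E_T=\infty$ almost surely on the event $\{\limsup_T M_T/\Lambda_T>1\}$.*

*(b) Some deterministic policy hides $P$ at every horizon and has $M_T/\Lambda_T\to1$ almost surely. It also has $\liminf_T TD(\nu_T)/\Lambda_T\ge1$.*

*(c) For every $\rho>1$ and $\delta>0$, there are a deterministic policy and an event of probability at least $1-\delta$ on which*

$$
\frac{M_T}{\Lambda_T}\to\rho,\qquad
\frac{\log\widetilde E_T}{\Lambda_T}\to(\sqrt\rho-1)^2.
$$

*Each e-process $E$ valid under this policy, and each universal-inference process $E^{\mathrm{UI}}$, satisfies almost surely on that event*

$$
\limsup_T\frac{\log E_T}{\Lambda_T}\le(\sqrt\rho-1)^2,\qquad
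\limsup_T\frac{\log E^{\mathrm{UI}}_T}{\Lambda_T}\le\rho-2\sqrt\rho.
$$

*In particular, if $1<\rho<4$, then $\widetilde E_T\to\infty$ and $E^{\mathrm{UI}}_T\to0$ there.*

The policy in (b) measures where the posterior predictive curve crosses the true curve. The policy in (c) measures where a deliberately drifting model member crosses the truth. Appendix B gives the proofs.

**A coding floor does occur.** Choudhary (2026) considers whether detection requires separation of order $(k/2)\log T$ to pay for coding the alternative, and gives a simple-null example against a universal rule of that kind. Part (b) establishes a worst-case floor with a different source. Here $k$ is the dimension of the *null*, and the floor binds every test, including one that knows the truth.

**The truth numerator can miss usable evidence.** Inserting the truth into universal inference is a natural way to ask whether a history contains evidence of error. Part (c) shows that this statistic can tend to zero while a valid detector diverges on the same data.

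## 6 Discussion

Visiting settings where a model is wrong is necessary for detection, but under adaptive design it is insufficient. The settings can move with the posterior so that systematic error has the same law as ordinary parameter uncertainty. Theorem 2 ties the worst-case size of this effect to the quantity that Bayesian design maximizes.

The results support two responses. A tilted detector uses the existing data and attains the logistic threshold. Replication uses new data: conditional on the first campaign, its list of settings is a fixed design, so Proposition 3 applies. A falsification budget can therefore be useful even when it adds no new settings.

Three questions remain open. We do not know whether the logarithm in Theorem 2(b) is ever needed. We have not determined the threshold for tests that must have power throughout a continuous alternative class. Finally, the results do not say how often practical policies approach the worst case outside symmetric search.

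## Appendix A. Proof of the capacity law

Conditioning on the policy's random seed shows that deterministic policies suffice in $C_T$. For such a policy, $I_T$ depends on $w$ through finitely many integrals, so finitely supported priors suffice by Carathéodory's theorem. The chain rule, with the posterior as a new prior, gives $C_{S+T}\le C_S+C_T$. Clearly $C_T$ is nondecreasing.

### A.1 Upper bounds

Every $Q_w^\pi$ has a density between $\varepsilon^T$ and $\varepsilon^{-T}$ with respect to $P^\pi$. Tests form a convex weak-star compact subset of $L^\infty(P^\pi)$. We use the minimax theorem for a function that is affine in each of two convex arguments and continuous in the compact one (Fan, 1953).

If $\pi$ hides $P$, then

$$
\inf_w\mathrm{TV}(P^\pi,Q_w^\pi)=\sup_\psi\inf_w\{\mathbb E_P\psi-\mathbb E_{Q_w}\psi\}=0.
$$

Along a minimizing sequence, the density bounds give $\mathrm{KL}(Q_w^\pi\|P^\pi)\to0$. Boundedness of $M_T$ gives $\mathbb E_{Q_w}M_T\to\mathbb E_PM_T$. By (2), $\mathbb E_{Q_w}M_T\le C_T+\mathrm{KL}(Q_w^\pi\|P^\pi)$. Hence $\mathrm{Hid}_T\le C_T$.

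For the second claim, let $m=\{C_T+\log(1/(\varepsilon\beta))\}/\alpha$ and define the convex compact set

$$
\Psi=\{\psi:\ \mathbb E_P[(1-\psi)\mathbf 1\{M_T\ge m\}]\le\beta\}.
$$

Fix $w$, and let $\tau$ be the first time that $L_{w,t}/L_{P,t}\ge1/\beta$. Ville's inequality gives $P^\pi(\tau\le T)\le\beta$. Thus $\psi_w=\mathbf 1\{M_T\ge m,\ \tau>T\}$ belongs to $\Psi$.

At time $\tau\wedge T$, the ratio $L_w/L_P$ is at most $1/(\varepsilon\beta)$. Applying (2) to the stopped history gives

$$
m\,\mathbb E_{Q_w}\psi_w\le\mathbb E_{Q_w}M_{\tau\wedge T}\le C_T+\log\frac1{\varepsilon\beta}=m\alpha.
$$

The minimax theorem now supplies one $\psi\in\Psi$ with $\sup_w\mathbb E_{Q_w}\psi\le\alpha$. This proves (a).

### A.2 Turning information into misfit

**Lemma 7 (Replay).** *Suppose there are no isolated settings. Take a finitely supported prior and a deterministic policy of length $L$. Run the policy once, then repeat its realized list of settings $n-1$ times, where $n\ge2$. Let $I^{(j)}$ be the expected information gained in pass $j$. Then $I^{(1)}\ge\dots\ge I^{(n)}$, and for every $T\ge nL$,*

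$$
\mathrm{Hid}_T\ge\frac\varepsilon4\big(I^{(1)}-I^{(n)}\big).
$$

*Proof.* Let $p_{j,t}$ be the posterior predictive at $a_t$ just before step $t$ of pass $j$. Then

$$
I^{(j)}=\sum_{t\le L}\mathbb E\,\mathrm{KL}(p_\theta(\cdot\mid a_t)\|p_{j,t}).
$$

Each $p_{j,t}$ is the conditional mean of $p_\theta(\cdot\mid a_t)$ given the past. Hence, for $j<j'$,

$$
I^{(j)}-I^{(j')}=\sum_{t\le L}\mathbb E\,\mathrm{KL}(p_{j',t}\|p_{j,t})\ge0.
$$

By (1) and the triangle inequality, any model distribution $p$ satisfies

$$
\mathrm{KL}(p\|p_{1,t})+\mathrm{KL}(p\|p_{n,t})
\ge\tfrac14\|p_{1,t}-p_{n,t}\|_1^2
\ge\tfrac\varepsilon4\mathrm{KL}(p_{n,t}\|p_{1,t}).
$$

Therefore

$$
\mathbb E\inf_{\theta'}\sum_{j,t}\mathrm{KL}(p_{\theta'}(\cdot\mid a_t)\|p_{j,t})\ge\frac\varepsilon4\big(I^{(1)}-I^{(n)}\big). \tag{5}
$$

It remains to realize the predictives by a stationary truth. Pad the policy arbitrarily to length $T$, which cannot decrease the left side of (5). The policy assigns a setting $a(u)$ to each of the finitely many outcome strings $u$ of length less than $T$.

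Replace these settings by pairwise distinct settings $a'(u)$, each within $\delta$ of $a(u)$ uniformly over the model. Define $P(\cdot\mid a'(u))$ to be the posterior predictive after $u$ in the perturbed experiment. Elsewhere let $P$ equal a fixed model member. This truth is well defined, obeys the probability floor, and is hidden by Lemma 1.

As $\delta\to0$, the probabilities of all outcome strings and all predictives converge to their unperturbed values. The infimum over $\theta'$ converges too, because the approximation is uniform in $\theta'$ and KL is uniformly continuous above the probability floor. Thus (5) bounds $\mathrm{Hid}_T$ from below. ∎

### A.3 Lower bounds

For (c), put $L=\lfloor T/n\rfloor$ and choose $I^{(1)}$ arbitrarily close to $C_L$. Monotonicity gives $nI^{(n)}\le\sum_jI^{(j)}\le C_{nL}$. By Lemma 7, for large $T$,

$$
\mathrm{Hid}_T\ge\frac\varepsilon4\left(C_L-\frac{C_{nL}}n\right)\ge\frac\varepsilon8C_L.
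$$

Since $T\le2nL$, subadditivity gives $C_T\le2nC_L$. This proves (c).

For (b), put $K=|\mathcal Y|\le1/\varepsilon$. As $C_T\le T\log K$, the case $T<4$ follows by taking $c$ small. Otherwise let $L$ be the largest power of two with $2L\le T$. Then $L\ge2$ and $C_T\le4C_L$.

For $2^i\le L$, let $C^{[i]}$ be the capacity of designs with $L/2^i$ blocks. Each block consists of $2^i$ observations at one adaptively chosen setting. Thus $C^{[0]}=C_L$.

Suppose $2^{i+1}\le L$. Take a design nearly attaining $C^{[i]}$ and replay it once. After reordering, the data come from $L/2^i$ blocks of size $2^{i+1}$, under a policy that ignores the second half of each block. Splitting these blocks into two equal consecutive groups gives $I^{(1)}+I^{(2)}\le2C^{[i+1]}$. Lemma 7 then yields

$$
\mathrm{Hid}_T\ge\frac\varepsilon2\big(C^{[i]}-C^{[i+1]}\big).
$$

Summing over $i<J$, for $1\le J\le\log_2L$, gives

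$$
J\,\mathrm{Hid}_T\ge\frac\varepsilon2\big(C_L-C^{[J]}\big). \tag{6}
$$

The outcome counts in a block are sufficient for $\theta$ and take at most $(2^J+1)^K$ values. Hence

$$
C^{[J]}\le KL2^{-J}\log(2^J+1)\le KL2^{-J/2}.
$$

Let $J_0$ be the least positive integer with $KL2^{-J_0/2}\le C_L/2$. There are two cases.

- If $J_0\le\log_2L$, then (6) gives $\mathrm{Hid}_T\ge\varepsilon C_L/(4J_0)$.
- Otherwise take $J=\log_2L$. Then $C^{[J]}\le K\log(L+1)\le2KJ$, and (6) gives $\mathrm{Hid}_T\ge\varepsilon C_L/(2J_0)-1$.

Finally, $C_L\ge C_T/4$ and $J_0\le1+2\log_2(4KT/C_T)$. This proves (b). ∎

## Appendix B. Proof of the logistic threshold

### B.1 Preliminaries

Rescale so that $|\phi|\le1$. Write $\phi_t=\phi(a_t)$, $f_t=f(a_t)$ and $P_t=P(1\mid a_t)$. Positive constants $c,C$ may change between lines. Constants in almost-sure order statements may depend on the path.

**Bernoulli divergences.** Let $p,q$ have logits $x,x+\Delta$, and put $A(x)=\log(1+e^x)$. Then

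$$
\mathrm{KL}(p\|q)=A(x+\Delta)-A(x)-A'(x)\Delta,
$$

$$
sD_{1-s}(p\|q)=(1-s)A(x)+sA(x+\Delta)-A(x+s\Delta).
$$

On the relevant range, $\varepsilon/2\le A''\le1/4$ and $A'''$ is bounded. Let $v$ be the variance of either law. For fixed $\lambda\in(0,1]$, Taylor's theorem gives

$$
\frac{\lambda\varepsilon}4\Delta^2\le D_\lambda(p\|q)\le\frac\lambda8\Delta^2,\qquad
D_\lambda(p\|q)=\frac\lambda2v\Delta^2+O(|\Delta|^3), \tag{7}
$$

and

$$
D_{1-s}(p\|q)\ge\mathrm{KL}(p\|q)-\frac s8\Delta^2\ge\Big(1-\frac s{2\varepsilon}\Big)\mathrm{KL}(p\|q). \tag{8}
$$

**Martingales.** We use two standard almost-sure bounds. A martingale with bounded increments is $O(\sqrt{T\log\log T})$. A square-integrable martingale $N$ with predictable variation $\langle N\rangle$ satisfies $N_T=o(\langle N\rangle_T)+O(1)$.

**Matching settings.** Slightly shrink the $k$ intervals between consecutive alternation points. This gives disjoint closed intervals $J_1,\dots,J_k$, with $f-\phi^\top\theta_0$ taking opposite nonzero signs at the ends of each. These signs are unchanged for all $\theta$ in a small closed ball $B\subset\Theta$ centered at $\theta_0$.

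By the intermediate value theorem, for every probability measure $\mu$ on $B$ and every $i$, some $a\in J_i$ satisfies

$$
P(1\mid a)=\int p_\theta(1\mid a)\,\mu(d\theta). \tag{9}
$$

We always choose the smallest solution. Our policies cycle through $J_1,\dots,J_k$. By compactness and the Chebyshev property, any $N\ge2k$ consecutive steps satisfy

$$
\sum_t\phi_t\phi_t^\top\succeq cNI. \tag{10}
$$

### B.2 Detection above the threshold

The law $r_\theta^{P,s}$ has logit $sf+(1-s)\phi^\top\theta$ and is defined for all $\theta\in\mathbb R^k$. Let $G_t$ be the mixture of $R_{\theta,t}^{P,s}$ over a standard normal $\theta$.

The function $\log R_{\theta,t}^{P,s}-|\theta|^2/2$ has a global maximizer, and its Hessian is at least $-(1+t/4)I$. Integrating the resulting quadratic lower bound gives

$$
G_t\ge(1+t/4)^{-k/2}\max_{\theta\in\mathbb R^k}R_{\theta,t}^{P,s}e^{-|\theta|^2/2}.
$$

Since $\Theta$ is bounded, Theorem 5 applies with $\Gamma_T=\Lambda_T+O(1)$. Letting $\beta\downarrow0$, we obtain almost surely, for every rational $s\in(0,1)$,

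$$
\log\widetilde E_T\ge\frac s{1-s}\big(M_T^{(1-s)}-\Lambda_T\big)-O(1). \tag{11}
$$

By (8), $M_T^{(1-s)}\ge(1-s/(2\varepsilon))M_T$. On a path with $\limsup M_T/\Lambda_T>1$, a sufficiently small rational $s$ makes (11) unbounded above. This proves (a).

### B.3 Exact hiding at the threshold

Let $w$ be uniform on $B$. At each step solve (9) in the next interval, with $\mu$ equal to the current posterior. Lemma 1 gives $P^\pi=Q_w^\pi$ at every horizon.

We may therefore compute the misfit on the joint space where $\theta\sim w$ generates the outcomes. Put

$$
q_t=p_\theta(1\mid a_t),\qquad d_t=\phi_t^\top\theta-f_t,\qquad S_T=\sum_{t\le T}\mathrm{kl}(q_t\|P_t).
$$

*Step 1: the generating member has misfit $S_T\sim\Lambda_T$.* Given $\theta$, the score $U_T=\sum_{t\le T}\phi_t(y_t-q_t)$ is a martingale with bounded increments. By (10), the log-likelihood Hessian on $B$ lies between $-TI$ and $-cTI$. Thus, when $\theta+b\in B$,

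$$
b^\top U_T-\tfrac12T|b|^2\le\log\frac{L_{\theta+b,T}}{L_{\theta,T}}\le b^\top U_T-\tfrac c2T|b|^2. \tag{12}
$$

Exponentiate. Integrate the upper bound over $\mathbb R^k$ and the lower bound over $|b|\le T^{-1/2}$. The latter is allowed for large $T$ because $\theta$ is almost surely interior. Since $|U_T|^2/T=O(\log\log T)$,

$$
\log(L_{\theta,T}/L_{w,T})=\Lambda_T+O(\log\log T).
$$

Because $L_w=L_P$, the left side also equals $S_T+\sum_{t\le T}(y_t-q_t)d_t$. By (7), this last martingale has predictable variation at most $CS_T$. It follows that $S_T\sim\Lambda_T$. In particular,

$$
\sum_{t\le T}d_t^2=O(\log T),\qquad\sum_{t\le T}|d_t|=o(T).
$$

*Step 2: no other member fits appreciably better.* We have

$$
\sum_{t\le T}\phi_t(q_t-P_t)=\sum_{t\le T}\phi_t(y_t-P_t)-U_T=O(\sqrt{T\log\log T}). \tag{13}
$$

Here the first sum on the right is a martingale in the filtration of the observations alone.

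For any $\theta+b\in\Theta$, put $q_t'=p_{\theta+b}(1\mid a_t)$. Then

$$
\mathrm{kl}(q_t'\|P_t)=\mathrm{kl}(q_t\|P_t)+\mathrm{kl}(q_t'\|q_t)+(q_t'-q_t)d_t.
$$

Taylor's theorem gives

$$
q_t'-q_t=q_t(1-q_t)\phi_t^\top b+O(|b|^2),\qquad
q_t(1-q_t)d_t=q_t-P_t+O(d_t^2).
$$

By (13) and Step 1, uniformly in $b$,

$$
\Big|\sum_{t\le T}(q_t'-q_t)d_t\Big|\le|b|\,O(\sqrt{T\log\log T})+|b|^2o(T).
$$

By (7) and (10), $\sum_t\mathrm{kl}(q_t'\|q_t)\ge cT|b|^2$. Minimizing over $b$ yields

$$
S_T-O(\log\log T)\le M_T\le S_T.
$$

*Step 3: the opposite direction of KL.* By (12), the posterior concentrates at $\theta$, so $d_t\to0$. Then (7) gives $\sum_t\mathrm{kl}(P_t\|q_t)\sim S_T$. Also,

$$
\mathrm{kl}(P_t\|q_t')=\mathrm{kl}(P_t\|q_t)+\mathrm{kl}(q_t\|q_t')+(q_t-P_t)\phi_t^\top b.
$$

Using (10) and (13) again, $\inf_b\sum_t\mathrm{kl}(P_t\|q_t')\sim\Lambda_T$ almost surely. Its expectation is at most $TD(\nu_T)$, so Fatou's lemma completes (b).

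### B.4 The evidence rate above the threshold

Put $\kappa=\sqrt\rho-1$ and fix a large integer $n\ge2k$. Define

$$
v_t=P_t(1-P_t),\quad x_t=\sqrt{v_t}\,\phi_t,\quad
\xi_t=\frac{y_t-P_t}{\sqrt{v_t}},\quad u_t=\sqrt{v_t}\,(f_t-\phi_t^\top\theta_0).
$$

Under $P$, the $\xi_t$ are bounded martingale differences with conditional variance one. Set

$$
V_t=nI+\sum_{j\le t}x_jx_j^\top,\qquad W_t=\sum_{j\le t}x_j\xi_j,
$$

$$
e_t=V_t^{-1}W_t,\qquad g_t=V_t^{-1}\sum_{j\le t}x_ju_j,\qquad\zeta_t=g_t+(1+\kappa)e_t.
$$

Thus $e_t$ is a ridge fit to the noise, and $g_t$ is a ridge fit to the noiseless residual.

If $\theta_0+\zeta_{t-1}\in B$, choose $a_t$ in the next interval by (9), with $\mu$ the point mass at that parameter. This makes $u_t=x_t^\top\zeta_{t-1}$. Otherwise choose the left endpoint of the next interval.

*Step 1: stability.* By (10), $c(n+t)I\preceq V_t\preceq(n+t)I$, with $c$ independent of $n$. Let

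$$
\Omega=\{|W_t|\le(n+t)^{0.6}\text{ for all }t\}.
$$

Azuma's inequality and a union bound give

$$
P^\pi(\Omega^c)\le\sum_{t\ge1}2k\exp\{-(n+t)^{0.2}/(2k)\}\le\delta
$$

for large $n$. On $\Omega$, we have $|e_t|\le C(n+t)^{-0.4}$. As long as the policy uses (9),

$$
g_t-g_{t-1}=V_t^{-1}x_t(u_t-x_t^\top g_{t-1})=(1+\kappa)V_t^{-1}x_tx_t^\top e_{t-1}.
$$

This increment has norm at most $C(n+t)^{-1.4}$. Induction gives $|\zeta_t|\le Cn^{-0.4}$, with $C$ independent of $n$. Choose $n$ so that this is less than half the radius of $B$.

On $\Omega$, the policy then always uses (9). Moreover, $g_t$ and $\zeta_t$ converge to a common limit $\zeta_\infty$ at rate $O(t^{-0.4})$. All remaining statements hold almost surely on $\Omega$.

*Step 2: three least-squares values.* For a scalar sequence $z$, let

$$
F_T(z)=\min_b\Big\{n|b|^2+\sum_{t\le T}(z_t-x_t^\top b)^2\Big\},
$$

with minimizer $\hat b_T(z)$. Completing the square one observation at a time gives

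$$
F_T(z)=\sum_{t\le T}(1-\ell_t)\big(z_t-x_t^\top\hat b_{t-1}(z)\big)^2,\qquad
\ell_t=x_t^\top V_t^{-1}x_t=1-\frac{\det V_{t-1}}{\det V_t}. \tag{14}
$$

Since $\ell_t=O(1/t)$, we have $\sum_{t\le T}\ell_t=k\log T+O(1)$. The martingale $\sum_t\ell_t(\xi_t^2-1)$ converges. Hence $\sum_{t\le T}\ell_t\xi_t^2=2\Lambda_T+O(1)$.

Define

$$
\hat\xi_t=x_t^\top e_{t-1},\qquad
Z_T=\sum_{t\le T}(1-\ell_t)\hat\xi_t^2,\qquad
N_T=\sum_{t\le T}(1-\ell_t)\hat\xi_t\xi_t.
$$

The martingale $N_T$ has predictable variation at most $Z_T$, so $N_T=o(Z_T)+O(1)$. Direct minimization gives

$$
F_T(\xi)=\sum_{t\le T}\xi_t^2-W_T^\top V_T^{-1}W_T=\sum_{t\le T}\xi_t^2-O(\log\log T).
$$

Comparison with (14) gives $Z_T-2N_T=2\Lambda_T+O(\log\log T)$. Therefore $Z_T\sim2\Lambda_T$.

For $z=u$, the prediction error in (14) is $(1+\kappa)\hat\xi_t$. For $z=u+\xi$, it is $\xi_t+\kappa\hat\xi_t$. Consequently,

$$
F_T(u)\sim2\rho\Lambda_T,\qquad
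F_T(u+\xi)-\sum_{t\le T}\xi_t^2=2(\kappa^2-1+o(1))\Lambda_T. \tag{15}
$$

*Step 3: return to the logistic model.* Let $\mathcal N_T=\{b:|b-\zeta_\infty|\le T^{-0.35}\}$. For large $T$, we have $\theta_0+\mathcal N_T\subset B$. The set $\mathcal N_T$ also contains $g_T$ and the ball of radius $T^{-1/2}$ about $g_T+e_T$.

At step $t$, the logit difference between $p_{\theta_0+b}$ and $P$ is $\Delta_t=\phi_t^\top(b-\zeta_{t-1})$. Uniformly on $\mathcal N_T$, we have $\sum_{t\le T}|\Delta_t|^3=O(1)$ and $n|b|^2=O(1)$. By (7), uniformly there,

$$
\sum_{t\le T}D_\lambda\big(p_{\theta_0+b}(\cdot\mid a_t)\|P(\cdot\mid a_t)\big)
=\frac\lambda2\sum_{t\le T}(u_t-x_t^\top b)^2+O(1), \tag{16}
$$

$$
\log\frac{L_{P,T}}{L_{\theta_0+b,T}}
=\frac12\sum_{t\le T}\big\{(u_t+\xi_t-x_t^\top b)^2-\xi_t^2\big\}+O(1). \tag{17}
$$

Outside $\mathcal N_T$, (10) gives

$$
\sum_{T/2<t\le T}\Delta_t^2\ge cT^{0.3}-O(T^{0.2}).
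$$

By (7), such parameters eventually cannot minimize the misfit. Equations (15) and (16) therefore give

$$
M_T^{(\lambda)}\sim\lambda\rho\Lambda_T\qquad(0<\lambda\le1). \tag{18}
$$

Evaluating (17) at the ridge minimizer $g_T+e_T$ gives

$$
\log\frac{L_{P,T}}{\sup_\theta L_{\theta,T}}\le(\kappa^2-1+o(1))\Lambda_T. \tag{19}
$$

Within distance $T^{-1/2}$ of that minimizer, (17) changes by $O(1)$. Integrating over this ball, with $w$ uniform on $B$, gives

$$
\log\frac{L_{P,T}}{L_{w,T}}\le(\kappa^2+o(1))\Lambda_T. \tag{20}
$$

*Step 4: the detectors.* For any numerator, $Q_t/L_{P,t}$ is a nonnegative $P$-supermartingale and is almost surely bounded. Thus (19) proves the bound for universal inference, since $\kappa^2-1=\rho-2\sqrt\rho$.

For any e-process $E$ and bounded stopping time $\tau$,

$$
\mathbb E_P[E_\tau L_{w,\tau}/L_{P,\tau}]=\mathbb E_{Q_w}E_\tau\le1.
$$

Stopping at level crossings shows that $E_tL_{w,t}/L_{P,t}$ is almost surely bounded under $P$. Hence (20) gives $\limsup\log E_T/\Lambda_T\le\kappa^2$. This applies in particular to $\widetilde E$.

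Conversely, (11) and (18) give, for every rational $s\in(0,1)$,

$$
\liminf_T\frac{\log\widetilde E_T}{\Lambda_T}\ge s\rho-\frac s{1-s}.
$$

As $s\to\kappa/(1+\kappa)$, the right side tends to $\kappa^2$. This proves (c). ∎

## Appendix C. Proof for fixed designs

**Convex models.** Let $\mathcal K$ be the closure of $\{(p_\theta(\cdot\mid a_t))_{t\le T}:\theta\in\Theta\}$. It is compact and convex. Choose $q^*\in\mathcal K$ to maximize

$$
\prod_{t\le T}\sum_y\sqrt{P(y\mid a_t)\,q_t(y)}.
$$

Write $\varrho_t$ for the factors at $q^*$ and $\varrho$ for their product. For $q\in\mathcal K$, put

$$
b_t=\sum_yq_t(y)\sqrt{P(y\mid a_t)/q_t^*(y)}.
$$

Differentiating the logarithm of the objective toward $q$ gives $\sum_tb_t/\varrho_t\le T$. The arithmetic–geometric mean inequality then gives $\prod_tb_t\le\varrho$.

Reject when $L_P\ge L_{q^*}$. By independence and Markov's inequality for the square-root likelihood ratio, both error probabilities are at most $\varrho$. Finally, by (1),

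$$
-\log\varrho\ge\sum_t(1-\varrho_t)\ge\frac18\sum_t\|P(\cdot\mid a_t)-q_t^*\|_1^2\ge\frac\varepsilon8M_T.
$$

**Logistic models.** Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto the span of $(f_t)_t$ and the $k$ feature columns. Put $X=\|\Pi(y_t-P_t)_t\|$. Because the design is fixed, $\mathbb E_PX^2\le(k+1)/4$.

For any $\theta$, let $\Delta=(f_t-\phi_t^\top\theta)_t$. By (7),

$$
\log\frac{L_P}{L_\theta}\ge\frac\varepsilon4\|\Delta\|^2-X\|\Delta\|
\ge\frac\varepsilon8\|\Delta\|^2-\frac{2X^2}\varepsilon
\ge\varepsilon M_T-\frac{2X^2}\varepsilon.
$$

The test that rejects when $L_P/\sup_\theta L_\theta\ge1/\alpha$ has level $\alpha$. Markov's inequality for $X^2$ gives the stated power. ∎
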